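\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\let\epsilon\varepsilon
\let\emptyset\varnothing
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Loss}{\mathsf{Loss}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\AS}{\mathsf{AS}}
\newcommand{\GM}{\mathsf{GM}}
\newcommand{\qwin}{q_{\mathsf{win}}}
\newcommand{\qlose}{q_{\mathsf{lose}}}
\newcommand{\runin}[1]{\smallskip\noindent\textbf{#1}~}

\title{A Short Solution to the Value Problem for\\
Multiple-Environment MDPs with Parity Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multiple-environment Markov decision process (MEMDP) is a finite family of
MDPs with the same finite sets of states and actions, to be controlled by one
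strategy that is not told which member it plays in. For parity objectives,
Chatterjee, Doyen, Raskin, and Sankur proved that deciding whether the
worst-case value is~$1$ is PSPACE-complete, that it takes polynomial time for
a fixed number of environments, and that value~$1$ can be approached by pure
strategies with exponential memory.

We give a short proof of this theorem. Given the solutions for fewer
environments, the states of value~$1$ are the greatest fixpoint of an operator
that is evaluated by solving one ordinary MDP. The only statistical tool is
the inequality of arithmetic and geometric means. The same tool shows that the
value can be approximated in exponential time, with probabilities and
precision given in binary.
\end{abstract}

\section{Introduction}

In a Markov decision process (MDP), a controller chooses actions and the next
state is drawn from a known distribution. In a multiple-environment MDP
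(MEMDP)~\cite{RS14}, the distributions depend on an environment, which is
fixed at the start and hidden from the controller. The value of a state is the
supremum, over all strategies, of the probability of winning in the worst
environment. The \emph{limit-sure problem} asks whether the value is~$1$, and
the \emph{gap problem} asks for an approximate comparison of the value with a
threshold. For partially observable MDPs, both are undecidable~\cite{GO10,MHC03}.

As an example, take a coin whose probability of heads is either $1/3$ or
$2/3$. The controller may toss it any number of times, and wins by stopping
and naming the bias. No strategy wins almost surely, that is, with
probability~$1$ in both environments. Yet the value is~$1$, because a long
series of tosses makes a wrong guess unlikely. The difficulty in general is
that learning has to be combined with winning, and that informative actions
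may be risky or only temporarily available.

Raskin and Sankur solved both problems for two environments~\cite{RS14}. For
arbitrarily many environments, almost-sure winning is
PSPACE-complete~\cite{VJJ23,SVJ24}. Chatterjee, Doyen, Raskin, and
Sankur~\cite{CDRS25} proved, for parity objectives, that $(a)$~the limit-sure
problem is PSPACE-complete, is in~P for a fixed number of environments, and
admits pure exponential-memory strategies, and that $(b)$~the gap problem is
solvable in double exponential space. Their proof of~$(a)$ puts the MEMDP in a
normal form, classifies its common end-components, treats the distinguishing
ones by sampling, and reduces what is left to almost-sure reachability in an
MEMDP, for which it develops a separate algorithm. Bordais and
Raskin~\cite{BR26} lowered the bound in~$(b)$ to exponential space, and to
polynomial space for probabilities in unary. For limit-sure winning they rely
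on~\cite{CDRS25}. Approximation of reachability values has also been extended
to a wider class of partially observable MDPs~\cite{FGKPV26}.

We give a direct proof of~$(a)$ (Theorem~\ref{thm:ls}). Call a state-action
pair distinguishing if its distribution is not the same in all environments.
The proof rests on two observations. Until a distinguishing pair is played,
the controller is in an ordinary MDP. After many distinguishing pairs have
been played, whichever they are, the least likely environment can be discarded
with a small probability of error. So the controller only has to win or to
keep playing distinguishing pairs safely, in states where it could win if any
one environment were discarded. This condition is a greatest fixpoint
(Lemmas~\ref{lem:necessary} and~\ref{lem:sufficient}). It applies to every
MEMDP as given, and its proof uses no end-components, no concentration
inequality, and no result on almost-sure winning in MEMDPs. Our only black box
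for the upper bound is the classical solution of a single MDP. With the same
tools we prove~$(b)$, with an exponential \emph{time} bound for inputs in
binary (Theorem~\ref{thm:gap}).

Several ingredients come from earlier work. The recursion over sets of
environments, the knowledge after a transition, and the use of the winning
regions with one environment removed are in~\cite{CDRS25}. Bordais and
Raskin~\cite{BR26} cut the MEMDP at distinguishing pairs and drop the least
likely environment after a bounded number of them, in order to approximate the
value. They justify this by adapting the proof of Hoeffding's inequality to
log-likelihood ratios, whose drift they bound by comparing arithmetic and
geometric means. Our Lemma~\ref{lem:elim} is a variant of their Theorem~5, and
Section~\ref{sec:gap} follows the plan of their algorithm. The sum of
geometric means that we use is Matusita's affinity~\cite{Mat67}, a known tool
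for excluding one of several hypotheses~\cite{MNW24}. Its two-distribution
case, the Bhattacharyya coefficient, was applied to the detection of MDPs
in~\cite{DSYXT21}. What we add is the fixpoint characterization, the short
error analysis, and the tabulation that gives exponential time.

\section{Definitions}

\subsection{Markov Decision Processes}

An \emph{MDP} $G=\langle Q,(A_q)_{q\in Q},\delta\rangle$ has a finite set $Q$
of states, a finite nonempty set $A_q$ of actions in each state, and a
distribution $\delta(q,a)$ on $Q$ for each \emph{pair} $(q,a)$ with $a\in A_q$.
A \emph{transition} is any triple $t=(q,a,q')$ with $a\in A_q$, and we write
$\delta(t)=\delta(q,a)(q')$. We allow $\delta(t)=0$, so that the following
notions do not depend on~$\delta$. A \emph{run} is a sequence
$q_0a_0q_1a_1\dots$ with $a_i\in A_{q_i}$, and a \emph{history} is a finite
prefix of a run that ends in a state.

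\runin{Strategies}
A \emph{strategy} $\sigma$ maps each history to a distribution on the actions
of its last state. It is \emph{pure} if it never randomizes. It has
\emph{memory}~$m$ if it depends only on the last state and on the state of an
$m$-state deterministic automaton reading the history, and it is
\emph{memoryless} if $m=1$. Let $\sigma[\rho]$ be the product of the
probabilities that $\sigma$ gives to the successive actions of a
history~$\rho$. The measure $\pr^\sigma_q(G,\cdot)$ on runs from~$q$ gives to
(the cylinder of) a history $\rho$ from $q$ with transitions $t_1,\dots,t_n$
the probability $\sigma[\rho]\,\delta(t_1)\cdots\delta(t_n)$.

\runin{Objectives}
Each state has a priority in $\mathbb N$. The \emph{parity objective} $\varphi$
consists of the runs in which the least priority seen infinitely often is
even. It does not depend on finite prefixes. We write
$\Loss^\sigma_q(G)=\pr^\sigma_q(G,\lnot\varphi)$, and $\AS(G)$ for the set of
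states from which some strategy has loss~$0$.

\begin{theorem}[\cite{CY95,CJH04}]\label{thm:mdp}
In an MDP $G$ with a parity objective, one pure memoryless strategy attains
$\inf_\sigma\Loss^\sigma_q(G)$ from all states $q$. For rational probabilities
in binary, these infima, and hence $\AS(G)$, are computable in polynomial time.
\end{theorem}

\subsection{Multiple-Environment MDP}

An \emph{MEMDP} $M=\langle Q,(A_q)_{q\in Q},(\delta_e)_{e\in E}\rangle$
consists of an MDP $M[e]=\langle Q,(A_q)_{q\in Q},\delta_e\rangle$ for each $e$
in a finite nonempty set $E$ of \emph{environments}. We fix $M$ and a parity
objective. Probabilities are rational and written in binary, $|M|$ is the size
of this input, and $d\le|M|$ is the number of transitions.

\runin{Decision Problems}
For $K\subseteq E$, let $W_K$ be the set of states $q$ such that for every
$\epsilon>0$, some strategy $\sigma$ has $\Loss^\sigma_q(M[e])\le\epsilon$ for
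all $e\in K$. Thus $W_\emptyset=Q$, and $W_K\subseteq W_J$ when $J\subseteq K$.
The \emph{value} of $q$ is
$\Val(q)=1-\inf_\sigma\max_{e\in E}\Loss^\sigma_q(M[e])$.
The \emph{limit-sure problem} is to decide whether $q\in W_E$, that is, whether
$\Val(q)=1$. In the \emph{gap problem}, we are also given rationals
$\alpha,\epsilon\in(0,1)$ in binary. The answer must be \textsf{Yes} if some
strategy wins with probability at least $\alpha$ in every environment, and
\textsf{No} if every strategy wins with probability less than $\alpha-\epsilon$
in some environment.

\runin{Cutting at Distinguishing Pairs}
Let $K\subseteq E$ be nonempty. A pair $(q,a)$ is \emph{$K$-neutral} if
$\delta_e(q,a)$ is the same for all $e\in K$, and \emph{$K$-distinguishing}
otherwise. A transition $(q,a,q')$ has the type of its pair $(q,a)$.

Given a function $r$ from the $K$-distinguishing pairs to $[0,1]$, the
\emph{cut MDP} $M_{K,r}$ has the states and actions of~$M$, and two new sinks
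$\qwin$ and $\qlose$ with priorities $0$ and~$1$. A neutral pair keeps its
common distribution. A distinguishing pair $(q,a)$ leads to $\qlose$ with
probability $r(q,a)$, and to $\qwin$ otherwise. There is no choice in the
sinks, so we identify the strategies of $M$ and~$M_{K,r}$.

Fix a strategy $\sigma$ and an initial state $q\in Q$. An \emph{exit} is a
prefix $x=q_0a_0\dots q_na_n$ of a run from $q$ in which $(q_n,a_n)$ is the
first $K$-distinguishing pair. We write $(x,q')$ for the transition
$(q_n,a_n,q')$, $r(x)$ for $r(q_n,a_n)$, and $\sigma_x$ for the strategy
$\rho\mapsto\sigma(x\rho)$. Let $\mu(x)$ be the probability of the exit~$x$,
and let $u$ be the probability that no exit occurs and $\varphi$ is violated.
These numbers are the same in every $M[e]$ with $e\in K$ and in every
$M_{K,r}$, since these MDPs agree on neutral pairs. We have
$\sum_x\mu(x)\le1$, and conditioning on the exit gives, for $e\in K$,
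\begin{align}
\Loss^\sigma_q(M[e])&=u+\sum_x\mu(x)\sum_{q'\in Q}\delta_e(x,q')\,
   \Loss^{\sigma_x}_{q'}(M[e]),\label{eq:env}\\
\Loss^\sigma_q(M_{K,r})&=u+\sum_x\mu(x)\,r(x).\label{eq:cut}
\end{align}

\section{Limit-Sure Winning}\label{sec:ls}

\subsection{Learning by Elimination}

Let $\eta$ be the least nonzero value of $|\delta_e(t)-\delta_f(t)|$ over all
environments $e,f$ and transitions~$t$, with $\eta=1$ if there is none. Then
$1/\eta\le2^{O(|M|)}$. Put
\[
\beta=1-\frac{\eta^2}{4|E|},\qquad
g_K(t)=\Bigl(\prod_{e\in K}\delta_e(t)\Bigr)^{1/|K|}
\quad\text{for }\emptyset\ne K\subseteq E .
\]

\begin{lemma}\label{lem:amgm}
If $(q,a)$ is $K$-distinguishing, then $\sum_{q'}g_K(q,a,q')\le\beta$.
\end{lemma}

\begin{proof}
For each $t=(q,a,q')$, the geometric mean $g_K(t)$ is at most the arithmetic
mean of the $\delta_e(t)$, $e\in K$, and these arithmetic means sum to~$1$
over~$q'$. For some $t$, two of the numbers $\delta_e(t)$ differ; call them $y$
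and~$z$. Replacing both by $\sqrt{yz}$ preserves the geometric mean and lowers
the arithmetic mean by $(\sqrt y-\sqrt z)^2/|K|\ge\eta^2/(4|E|)$. So for
this~$t$, the two means differ by at least $1-\beta$.
\end{proof}

The next lemma bounds the probability that the true environment is the least
likely one after $N$ distinguishing transitions, however they are chosen.

\begin{lemma}\label{lem:elim}
Let $K\ne\emptyset$ and $N\ge1$, and let $H$ be the set of histories from $q$
that end with their $N$-th $K$-distinguishing transition. For every
strategy~$\sigma$,
\[
\sum_{\rho\in H}\ \min_{e\in K}\pr^\sigma_q(M[e],\rho)\le\beta^N .
\]
\end{lemma}

\begin{proof}
Define an MDP $G$ by giving probability $g_K(t)$ to each neutral transition
and $g_K(t)/\beta$ to each distinguishing one, and sending any missing mass to
a new sink. This is possible by Lemma~\ref{lem:amgm}. For $\rho\in H$, the
geometric mean of the numbers $\pr^\sigma_q(M[e],\rho)$, $e\in K$, equals
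$\beta^N\,\pr^\sigma_q(G,\rho)$, and it bounds their minimum. No history in $H$
is a proper prefix of another, so $\sum_{\rho\in H}\pr^\sigma_q(G,\rho)\le1$.
\end{proof}

\subsection{Characterization and Algorithm}

Let $K\subseteq E$ be nonempty and $X\subseteq Q$. The \emph{knowledge} after a
transition $t$ is $K_t=\{e\in K\mid\delta_e(t)>0\}$. A $K$-distinguishing pair
$(q,a)$ is \emph{$X$-safe} if every transition $t=(q,a,q')$ satisfies
\[
q'\in X\ \text{ if }K_t=K,\qquad\qquad q'\in W_{K_t}\ \text{ if }K_t\ne K .
\]
Let $M_{K,X}$ be the cut MDP in which $r=0$ on the $X$-safe pairs and $r=1$ on
the other distinguishing pairs. Define
\[
F_K(X)=\AS(M_{K,X})\ \cap\ \bigcap_{e\in K}W_{K\setminus\{e\}} .
\]
The operator $F_K$ is monotone by~\eqref{eq:cut}, and it refers to $W_J$ only
for $J\subsetneq K$. We show that $W_K$ is its greatest fixpoint.

\begin{example}
In the coin game, let $X$ be the set of states in which no guess has been made.
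Tossing is $X$-safe and guessing is not, so $X\subseteq\AS(M_{E,X})$. If either
environment is discarded, a guess wins. Hence $X\subseteq F_E(X)$.
\end{example}

\begin{lemma}\label{lem:necessary}
For all nonempty $K\subseteq E$, we have $W_K\subseteq F_K(W_K)$.
\end{lemma}

\begin{proof}
Let $X=W_K$. Since $X\subseteq W_{K\setminus\{e\}}$ for all $e$, it suffices to
show that $X\subseteq\AS(M_{K,X})$. Let $\nu$ be the least positive
probability in~$M$. By finiteness, there is $\gamma\in(0,1]$ such that whenever
$J\subseteq E$ and $q'\notin W_J$, every strategy from $q'$ has loss at least
$\gamma$ in some environment of~$J$.

Fix $q\in X$ and a strategy $\sigma$. If an exit $x$ ends with a pair that is
not $X$-safe, then there is a transition $t=(x,q')$ with $q'\notin W_{K_t}$.
Hence $\delta_e(t)\,\Loss^{\sigma_x}_{q'}(M[e])\ge\nu\gamma$ for some
$e\in K_t$. Summing~\eqref{eq:env} over $e\in K$ and comparing
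with~\eqref{eq:cut}, we get
\[
\sum_{e\in K}\Loss^\sigma_q(M[e])\ \ge\ \nu\gamma\,\Loss^\sigma_q(M_{K,X}).
\]
As $q\in W_K$, the left side has infimum~$0$ over $\sigma$. So
$q\in\AS(M_{K,X})$ by Theorem~\ref{thm:mdp}.
\end{proof}

\begin{lemma}\label{lem:sufficient}
Let $K\subseteq E$ be nonempty and $X\subseteq F_K(X)$. For every $N\ge1$,
there is a pure strategy $\sigma$ with $\Loss^\sigma_q(M[e])\le|K|\beta^N$ for
all $q\in X$ and $e\in K$. In particular, $X\subseteq W_K$.
\end{lemma}

\begin{proof}
We use induction on $|K|$. For each nonempty $J\subsetneq K$,
Lemma~\ref{lem:necessary} lets us apply the induction hypothesis to the
set~$W_J$, which gives a strategy~$\sigma_J$. Let $\sigma_\emptyset$ be any pure
memoryless strategy. Let $\tau$ be a pure memoryless optimal strategy
of~$M_{K,X}$. The strategy $\sigma$ follows $\tau$ until, after a
$K$-distinguishing transition~$t$, one of two rules makes it switch for good to
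some~$\sigma_J$, started from the current state:
\begin{enumerate}
\item[(1)] if $K_t\ne K$, take $J=K_t$;
\item[(2)] if $K_t=K$ and $t$ is the last of $N$ distinguishing transitions
$t_1,\dots,t_N$ seen so far, take $J=K\setminus\{f\}$, where $f\in K$ minimizes
$\delta_f(t_1)\cdots\delta_f(t_N)$, with ties broken by a fixed order.
\end{enumerate}

Fix $q\in X$ and $e\in K$. Split the play in $M[e]$ before the switch into at
most $N$ rounds, a round ending with each distinguishing transition. Consider a
round that starts in~$X$. Up to its exit it evolves as $\tau$ does in
$M_{K,X}$, and $X\subseteq\AS(M_{K,X})$. So almost surely, it either lasts
forever and satisfies $\varphi$, or ends with a transition $t$ of an $X$-safe
pair. In the second case the new state is in $W_{K_t}$ if $K_t\ne K$, and in $X$
otherwise. In particular the next round, if any, starts in $X$ again. Since
$X\subseteq W_{K\setminus\{f\}}$ for every $f\in K$, we conclude that almost
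surely either $\varphi$ holds without a switch, or the switch to $\sigma_J$ takes
place in a state of~$W_J$.

Rule~(1) almost surely keeps $e$ in $J$. If rule~(2) discards $e$ after a
history $\rho$, then $\pr^\sigma_q(M[e],\rho)=\min_{f\in K}\pr^\sigma_q(M[f],\rho)$,
because $\sigma[\rho]$ and the neutral transitions contribute the same factor in
all environments of~$K$. By Lemma~\ref{lem:elim}, these histories have total
probability at most~$\beta^N$. After a switch in $W_J$ with $e\in J$, the loss is
at most $(|K|-1)\beta^N$ by induction. So the total loss is at most
$|K|\beta^N$.
\end{proof}

\runin{Algorithm}
By Lemmas~\ref{lem:necessary} and~\ref{lem:sufficient}, $W_K$ is the largest set
$X$ with $X\subseteq F_K(X)$, that is, the greatest fixpoint of~$F_K$. It is
computed as follows.
\begin{enumerate}
\item If $K=\emptyset$, return $Q$.
\item Recursively compute $W_J$ for the sets $J=K\setminus\{e\}$ with $e\in K$,
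and $J=K_t$ with $K_t\ne K$.
\item Starting from $X=Q$, repeat $X\gets F_K(X)$ until $X$ is stable, and
return $X$.
\end{enumerate}

\begin{theorem}\label{thm:ls}
The limit-sure problem for MEMDPs with parity objectives is PSPACE-complete. It
is solvable in time $2^{|E|}\cdot\mathrm{poly}(|M|)$, hence in polynomial time
for a fixed number of environments. Pure exponential-memory strategies suffice:
for every $\epsilon\in(0,1)$, there is a pure strategy with memory
$2^{\mathrm{poly}(|M|)}\cdot(1+\ln(1/\epsilon))^{d}$ that wins with probability
at least $1-\epsilon$ from every state of $W_E$, in every environment.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} A call of the algorithm stores at most $|E|+d$ sets of
states and solves at most $|Q|+1$ MDPs of polynomial size. The recursion has
depth at most $|E|$, so polynomial space suffices. If the sets $W_K$ are
tabulated, at most $2^{|E|}$ calls are needed.

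\emph{Strategies.} Apply Lemma~\ref{lem:sufficient} to $X=W_E$ with
$N=\lceil4|E|\eta^{-2}\ln(|E|/\epsilon)\rceil$, so that $|E|\beta^N\le\epsilon$.
At any time, the resulting strategy follows a memoryless strategy determined by
the current set~$K$. To apply the two rules, it only needs $K$ and the number of
occurrences of each $K$-distinguishing transition since the last switch. So
memory $2^{|E|}N^d$ suffices, which is within the stated bound.

\emph{Lower bound.} Hardness follows from the known reductions for acyclic
MEMDPs~\cite{VJJ23,SVJ24}. For completeness we give one, in the style
of~\cite{PT87}. Take a quantified Boolean formula in prenex conjunctive normal
form, with variables $x_1,\dots,x_n$ quantified in this order. The environments
are its clauses. The states are $s_1,\dots,s_{n+1}$, the $2n$ literals, and a
sink of priority~$0$. All other priorities are~$1$, and $s_{n+1}$ is a sink.
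From $s_i$, $i\le n$, the play moves to $x_i$ or $\lnot x_i$, by a choice between
two actions if $x_i$ is existential and by a fair coin otherwise. From a literal
of~$x_i$, in environment~$C$, it moves to the winning sink if the literal
belongs to~$C$, and to $s_{i+1}$ otherwise.

If the formula is true, a winning strategy of the existential player satisfies
every clause, and so wins from $s_1$ in every environment. If it is false, fix
any strategy~$\sigma$. Build a history from $s_1$ to $s_{n+1}$ by taking, at each
existential variable, an action to which $\sigma$ gives probability at least
$1/2$, and by following a winning strategy of the universal player at the other
variables. The resulting assignment falsifies some clause~$C$, and the history
has probability at least $2^{-n}$ in~$M[C]$. Hence $\Val(s_1)\le1-2^{-n}$.
\end{proof}

The memory is exponential in the size of $M$ and $\epsilon$. We have not
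optimized its degree $d$ in $\ln(1/\epsilon)$; the sampling step
of~\cite{CDRS25} needs only two counters.

\section{The Gap Problem}\label{sec:gap}

As in~\cite{BR26}, we approximate the optimal loss under a weighting of the
environments, and then search over the weightings. Lemma~\ref{lem:amgm}
controls the error. The time bound comes from the fact that the weights reached
along a history depend only on how often each transition occurs.

\subsection{Weighted Losses}

For $K\subseteq E$ and $w\in\mathbb R_{\ge0}^K$, let $|w|=\sum_{e\in K}w_e$ and
\[
\ell_K(q,w)=\inf_\sigma\sum_{e\in K}w_e\,\Loss^\sigma_q(M[e])\ \in[0,|w|].
\]
The following is Theorem~7 of~\cite{BR26}; we include the standard argument.

\begin{lemma}\label{lem:minimax}
For all $q\in Q$, we have $1-\Val(q)=\max_{|w|=1}\ell_E(q,w)$.
\end{lemma}

\begin{proof}
Given strategies $\sigma_1,\sigma_2$ and $\lambda\in[0,1]$, put
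$m(\rho)=\lambda\sigma_1[\rho]+(1-\lambda)\sigma_2[\rho]$. Let
$\sigma(\rho)(a)=m(\rho aq')/m(\rho)$ whenever $m(\rho)>0$; this does not depend
on~$q'$. Then $\sigma[\rho]=m(\rho)$ for all $\rho$, so in every environment
$\sigma$ induces the corresponding mixture of the two measures. Hence the set of
vectors $(\Loss^\sigma_q(M[e]))_{e\in E}$ is convex. Apply the minimax theorem to
the inner product, on the closure of this set and the simplex $|w|=1$.
\end{proof}

Let $K\ne\emptyset$. For a transition $t$, put $wt=(w_e\delta_e(t))_{e\in K}$,
and let $\GM(w)$ be the geometric mean of the entries of~$w$. Then
\begin{equation}\label{eq:weights}
\sum_{q'}|w(q,a,q')|=|w|\qquad\text{and}\qquad\GM(wt)=\GM(w)\,g_K(t).
\end{equation}
For a function $h$ with $0\le h(q,w)\le|w|$, define $(B_Kh)(q,0)=0$ and, for
$w\ne0$,
\[
(B_Kh)(q,w)=|w|\cdot\inf_\sigma\Loss^\sigma_q(M_{K,r}),\quad\text{where }
r(s,a)=\frac1{|w|}\sum_{q'}h\bigl(q',w(s,a,q')\bigr).
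\]
By~\eqref{eq:weights}, $r$ takes values in $[0,1]$. Again
$0\le(B_Kh)(q,w)\le|w|$, and by~\eqref{eq:cut},
\begin{equation}\label{eq:B}
(B_Kh)(q,w)=\inf_\sigma\Bigl(|w|\,u+\sum_x\mu(x)\sum_{q'}
h\bigl(q',w(x,q')\bigr)\Bigr).
\end{equation}

\begin{lemma}\label{lem:bellman}
For all nonempty $K\subseteq E$, we have $\ell_K=B_K\ell_K$.
\end{lemma}

\begin{proof}
Multiply~\eqref{eq:env} by $w_e$ and sum over $e\in K$. The result is the
expression in~\eqref{eq:B}, with $h(q',w(x,q'))$ replaced by the loss of
$\sigma_x$ from $q'$ under the weights $w(x,q')$. The continuations after the
histories $xq'$ can be chosen independently of each other, without changing $u$
or~$\mu$. Each has weighted loss at least $\ell_K(q',w(x,q'))$, and all can be
chosen within any given $\theta>0$ of this bound, at a total cost of at most
$|Q|\theta$.
\end{proof}

\subsection{Approximation Algorithm}

Fix $N\ge1$. For $0\le n\le N$, let $h_{\emptyset,n}=0$. For $K\ne\emptyset$ and
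$0\le n<N$, let
\[
h_{K,0}(q,w)=h_{K\setminus\{f\},N}(q,w'),\qquad h_{K,n+1}=B_Kh_{K,n},
\]
where $f$ is the first environment of least weight in $w$, and $w'$ is $w$
without its entry~$f$.

\begin{lemma}\label{lem:error}
For all $K\subseteq E$, $q$, and $w$, we have
$0\le\ell_K(q,w)-h_{K,N}(q,w)\le|K|\beta^N|w|$.
\end{lemma}

\begin{proof}
We use induction on $|K|$, the case $K=\emptyset$ being trivial. For
$K\ne\emptyset$, we show by induction on $n$ that
\[
0\le\ell_K(q,w)-h_{K,n}(q,w)\le\beta^n\,\GM(w)+(|K|-1)\beta^N|w| ,
\]
which suffices since $\GM(w)\le|w|$. For $n=0$, we have
$0\le\ell_K(q,w)-\ell_{K\setminus\{f\}}(q,w')\le w_f\le\GM(w)$, and the lemma
applies to $K\setminus\{f\}$. Assume the bound for~$n$. For every exit~$x$,
Lemma~\ref{lem:amgm} and~\eqref{eq:weights} give
\[
0\le\sum_{q'}(\ell_K-h_{K,n})\bigl(q',w(x,q')\bigr)
\le\beta^{n+1}\,\GM(w)+(|K|-1)\beta^N|w| .
\]
By~\eqref{eq:B} and $\sum_x\mu(x)\le1$, the same bounds hold at $(q,w)$ for
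$B_K\ell_K-B_Kh_{K,n}$. By Lemma~\ref{lem:bellman}, this difference is
$\ell_K-h_{K,n+1}$.
\end{proof}

\begin{theorem}\label{thm:gap}
Given an MEMDP with a parity objective, a state $q$, and a rational
$\epsilon\in(0,1)$, with all numbers in binary, one can compute in exponential
time a number $v$ with $\Val(q)\le v<\Val(q)+\epsilon$. Hence the gap problem is
solvable in exponential time.
\end{theorem}

\begin{proof}
Take $N=\lceil4|E|\eta^{-2}\ln(4|E|/\epsilon)\rceil$, which is at most
exponential in the input size and satisfies $|E|\beta^N\le\epsilon/4$. Take
$k=\lceil4|E|/\epsilon\rceil$, and let $\Gamma$ be the set of
$w\in\{0,\frac1k,\dots,1\}^E$ with $|w|\le1$. It has exponential size. Every
$w\in\Gamma$ has $\ell_E(q,w)\le1-\Val(q)$. Rounding down the entries of a
maximizer in Lemma~\ref{lem:minimax} gives a vector in $\Gamma$ and lowers
$\ell_E$ by at most $|E|/k\le\epsilon/4$. With Lemma~\ref{lem:error}, we obtain
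\[
1-\Val(q)-\epsilon/2\ \le\ \max_{w\in\Gamma}h_{E,N}(q,w)\ \le\ 1-\Val(q).
\]

Fix $w\in\Gamma$. The recursion defining $h_{E,N}(q,w)$ nests at most $D=|E|N$
applications of the operators~$B_K$. Every weight vector that it meets is the
restriction to some $K$ of $wt_1\cdots t_j$, with $j\le D$. Such a vector has
exponentially many bits and does not depend on the order of the~$t_i$. So the
recursion involves at most $2^{|E|}(N+1)|Q|(D+1)^d$ different values
$h_{K,n}(s,\cdot)$, an exponential number, and we tabulate them.

To keep the entries short, round each result of $B_K$ down to a multiple of
$\xi=\frac\epsilon4(|Q|+1)^{-D}$. By~\eqref{eq:B}, if the inputs of $B_K$ are too
small by at most $\theta$, its rounded output is too small by at most
$|Q|\theta+\xi$, and it is never too large. The final rounding error is
therefore at most $(|Q|+1)^D\xi=\epsilon/4$. Each entry is obtained by solving an
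MDP with $|Q|+2$ states whose probabilities have exponentially many bits, which
takes exponential time by Theorem~\ref{thm:mdp}.

Let $v$ be $1$ minus the maximum over $w\in\Gamma$ of the computed
approximations of $h_{E,N}(q,w)$. Then $\Val(q)\le v\le\Val(q)+3\epsilon/4$. For
the gap problem, answer \textsf{Yes} if and only if $v\ge\alpha$. This is correct
because positive instances have $\Val(q)\ge\alpha$ and negative instances have
$\Val(q)\le\alpha-\epsilon$.
\end{proof}

\end{document}
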